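# Inverse Strongly Monotone Operators and Nonlinear Factorization through Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on every real Banach space $E$ not isomorphic to a Hilbert space there is an inverse strongly monotone operator $A:E\to E^*$ which cannot be factored by Lipschitz maps through a subset of a Hilbert space. The operator is the gradient of a convex function. The same method shows that all Lipschitz maps from a Banach space $X$ to a Banach space $Y$ factor in this way if and only if $X$ or $Y$ is isomorphic to a Hilbert space. Finally, we construct a metric space which has a bi-Lipschitz embedding into $\ell_p$ for every $p\in[1,\infty]$ except $p=2$.

## 1. Introduction

All Banach spaces in this paper are real. Let $E$ be such a space, with dual $E^*$, and let $\alpha>0$. An operator $A:E\to E^*$ is *$\alpha$-inverse strongly monotone* if
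$$\langle x-x',Ax-Ax'\rangle\ge\alpha\|Ax-Ax'\|^2\qquad(x,x'\in E).\tag{1.1}$$
Iiduka and Takahashi [1] carried the projection algorithm for such operators from Hilbert spaces to 2-uniformly convex spaces. Plubtieng and Sriprad [2] combined it with the proximal point algorithm of Kamimura, Kohsaka and Takahashi [3]. Without constraints, their scheme is
$$y_n=J^{-1}(Jx_n-\lambda_nAx_n),\qquad x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}y_n\big),\tag{1.2}$$
where $J$ is the duality mapping and $J_r$ is the resolvent of a maximal monotone operator.

A basic question about this theory is whether its operators are Hilbert space maps in disguise. We say that a map $A:X\to Y$ *factors through Hilbert space* if there are a Hilbert space $H$, a map $F:X\to H$ and a constant $C$ such that
$$\|Ax-Ax'\|\le|Fx-Fx'|\le C\|x-x'\|\qquad(x,x'\in X).\tag{1.3}$$
Equivalently, $A=B\circ F$ with Lipschitz maps $F:X\to H$ and $B:F(X)\to Y$. We write $\gamma(A)$ for the infimum of these constants $C$.

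Every linear operator satisfying (1.1) factors, because $\alpha^{-1}\langle x,Ax\rangle$ is a quadratic form between $\|Ax\|^2$ and $\alpha^{-2}\|x\|^2$. So does $L^*BL$, where $L:E\to H$ is bounded and linear and $B$ is inverse strongly monotone on $H$. So does the duality mapping of $L^p$ for $2\le p<\infty$, by means of Mazur maps.

The question is part of a wider one. For many pairs of spaces, every bounded *linear* operator factors through Hilbert space. Grothendieck's theorem gives the pair $C(K),L^1$ (see [4]), and the theorems of Kwapień [5] and Maurey [6] give $L^p,L^q$ for $1\le q\le2\le p<\infty$. The search for Lipschitz analogues goes back to Johnson and Lindenstrauss [7]. Lipschitz factorization was studied further in [8, 9].

The closest earlier work is that of Naor and Young [10]. Using the geometry of the Heisenberg group, they found for each $p>2$ a Lipschitz map $\ell_p\to\ell_1$ which does not factor. They also found a metric space which embeds into $\ell_1$ and $\ell_p$ but not into $\ell_2$, in contrast with the linear theorem of Kadec and Pełczyński [11]. Their examples depend on the space $\ell_1$. To our knowledge, both questions have remained open when $\ell_1$ is replaced by $\ell_q$ with $1<q<2$.

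In this paper we prove the following.

1. All inverse strongly monotone operators $E\to E^*$ factor through Hilbert space if and only if $E$ is isomorphic to a Hilbert space (Theorem 3.3).
2. All Lipschitz maps $X\to Y$ factor through Hilbert space if and only if $X$ or $Y$ is isomorphic to a Hilbert space (Theorem 4.1).
3. A single metric space embeds bi-Lipschitzly into every $\ell_p$ with $p\ne2$, with distortion depending on $p$, and into no Hilbert space (Theorem 4.3).

The constructions use iterated laminates, a tool of convex integration (see [12]). Lemma 2.6 is a form of the classical calculation for layered media (see [13]). The bending step in Theorem 4.3 adapts the argument of Laakso [14] and of Lang and Plaut [15].

## 2. Preliminaries

We write $B_E$ for the closed unit ball of $E$, and $d(E)\in[1,\infty]$ for the Banach–Mazur distance from $E$ to a Hilbert space. The operator $h\mapsto\phi(h)y$ is denoted by $y\otimes\phi$.

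A seminorm is *Hilbertian* if its square is a quadratic form. Quotients of Hilbertian seminorms are Hilbertian. An *ellipsoid* is a linear image of a finite-dimensional Euclidean unit ball, so it may be degenerate. Linear images of ellipsoids, and their sections by subspaces, are ellipsoids. If $\dim E<\infty$, the absolutely convex hull of a $\frac12$-net in the unit sphere contains $\frac12B_E$.

**Lemma 2.1** (see [16]). *If a convex Fréchet differentiable function on a Banach space has a 1-Lipschitz gradient, then this gradient is 1-inverse strongly monotone.*

**Lemma 2.2** (see [4, 17]). *One has $d(E)=d(E^*)=\sup d(E_0)$, where $E_0$ runs over the finite-dimensional subspaces of $E$.*

The quantity $\gamma$ is absolutely homogeneous and is unchanged when a constant is added to the map. Orthogonal sums give
$$\gamma(A+B)\le\sqrt2\,\big(\gamma(A)+\gamma(B)\big).\tag{2.1}$$

**Lemma 2.3.** *Let $\mathcal K$ be a nonempty convex set of 1-Lipschitz maps $X\to Y$ vanishing at $0$, closed in the Lipschitz norm. If $\gamma$ is finite on $\mathcal K$, then it is bounded on $\mathcal K$.*

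*Proof.* The sets $\{A\in\mathcal K:\gamma(A)\le m\}$ are closed, since an ultraproduct of Hilbert spaces is a Hilbert space. By Baire's theorem there are $m$, $A_0\in\mathcal K$ and $t\in(0,1)$ such that $\gamma((1-t)A_0+tA)\le m$ for every $A\in\mathcal K$, including $A=A_0$. Then (2.1) gives $\gamma(A)\le2\sqrt2\,m/t$. □

**Lemma 2.4.** *Let $K>0$ and $d(Y)>3(K+1)$. There are unit vectors $y_1,\dots,y_n\in Y$, $n\ge2$, with the following property. If $\|y_i'-y_i\|\le1/n$ for all $i$, and $\rho$ is a Hilbertian seminorm on $\mathbb R^n$ with $\rho(t)\ge\|\sum_it_iy_i'\|$, then $\rho(e_i)\ge K$ for some $i$.*

*Proof.* Choose a finite-dimensional $Y_0\subset Y$ with $d(Y_0)>3(K+1)$, and let $\{y_i\}$ be a $\frac12$-net in its unit sphere. The Hilbertian norm $\rho_1(t)=\sqrt2\,(\rho(t)^2+\sum t_i^2)^{1/2}$ dominates $\|\sum t_iy_i\|$. Its quotient on $Y_0$ therefore lies between $\|\cdot\|$ and $2\max_i\rho_1(e_i)\|\cdot\|$. Hence $3(K+1)<2\sqrt2\,(\max_i\rho(e_i)+1)$. □

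**Lemma 2.5.** *Let $U$ be a normed space of finite dimension $k\ge n$, and let $\Lambda\subset U$ be a finite set whose absolutely convex hull contains $\frac12B_U$. Let $b,c>0$, and let $\mathfrak E$ be a nonempty family of ellipsoids in $bB_U$. Suppose that for every $\mathcal E\in\mathfrak E$ and all linearly independent $\ell_1,\dots,\ell_n\in\Lambda$ there are $\mathcal E'\in\mathfrak E$ and $i$ with*
$$\mathcal E\subset\mathcal E'+\operatorname{span}\{\ell_1,\dots,\ell_n\},\qquad c\ell_i\in\mathcal E'+\operatorname{span}\{\ell_j:j\ne i\}.\tag{2.2}$$
*Then $d(U/U_0)\le4b/c$ for some subspace $U_0$ of dimension $n-1$.*

*Proof.* If $\dim\operatorname{span}\mathcal E\le k-n$, choose $\ell_1,\dots,\ell_n\in\Lambda$ independent modulo $\operatorname{span}\mathcal E$. By (2.2), $\mathcal E'$ has larger dimension than $\mathcal E$. So some member of $\mathfrak E$ has dimension at least $k-n+1$. Consequently
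$$D=\sup\big\{|\det(\ell_1,\dots,\ell_{n-1},\psi_n,\dots,\psi_k)|:\ \mathcal E\in\mathfrak E,\ \ell_j\in\Lambda,\ \psi_j\in\mathcal E\big\}$$
is positive and finite. Column operations based on (2.2) give
$$|\det(\ell_1,\dots,\ell_n,\psi_{n+1},\dots,\psi_k)|\le D/c\qquad(\mathcal E\in\mathfrak E,\ \ell_j\in\Lambda,\ \psi_j\in\mathcal E).\tag{2.3}$$

Choose data in the definition of $D$ which give a value greater than $D/2$, and put $U_0=\operatorname{span}\{\ell_1,\dots,\ell_{n-1}\}$. The image of $\mathcal E$ in $U/U_0$ is the unit ball of a Euclidean norm $|\cdot|$, and $\|\cdot\|\le b|\cdot|$. By Hadamard's inequality, the form $\det(\ell_1,\dots,\ell_{n-1},\cdot)$ exceeds $D/2$ in absolute value on every orthonormal basis of $U/U_0$.

Let $\ell\in\Lambda\setminus U_0$, and complete $\ell/|\ell|$ to such a basis. Then (2.3) gives $|\ell|D/2\le D/c$. Thus $|\cdot|\le(4/c)\|\cdot\|$ on $U/U_0$. □

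Let $\Omega$ be a nonempty bounded open subset of a finite-dimensional normed space $V$. A Lipschitz map $F:\Omega\to H$ is differentiable almost everywhere (see [18]). Hence
$$N(F,\Omega)(h)=\Big(\frac1{|\Omega|}\int_\Omega|\partial_hF|^2\Big)^{1/2}$$
is a Hilbertian seminorm on $V$. The next lemma says that fine layers inherit this seminorm, except for a loss in the normal direction.

**Lemma 2.6.** *Let $F_k:\Omega\to H$ be $C$-Lipschitz maps converging uniformly to $F$. Let $0\ne\phi\in V^*$, $0<\lambda<1$ and $\nu_k\to\infty$. Let $O_k\subset\Omega$ be open sets with $|\Omega\setminus O_k|\to0$, and put*
$$\Omega_k=\{x\in O_k:\nu_k\phi(x)\in(\lambda,1)+\mathbb Z\}.$$
*Then, for all $h\in V$,*
$$\liminf_kN(F_k,\Omega_k)(h)\ge N(F,\Omega)(h)-2C\lambda\frac{|\phi(h)|}{\|\phi\|}.\tag{2.4}$$

*Proof.* Normalize $|\Omega|=1$, and put $b_k(x)=(1-\lambda)^{-1}\mathbf 1_{(\lambda,1)+\mathbb Z}(\nu_k\phi(x))$. By periodicity, $b_k\to1$ and $|b_k-1|\to2\lambda$ weak* in $L^\infty(\Omega)$. Write $h=h_0+h_1$ with $\phi(h_0)=0$ and $\|h_1\|=|\phi(h)|/\|\phi\|$. Then
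$$b_k\partial_hF_k=b_k\partial_{h_0}(F_k-F)+b_k\partial_{h_0}F+\partial_{h_1}F_k+(b_k-1)\partial_{h_1}F_k.$$

The first term is bounded. It equals $\partial_{h_0}(b_k(F_k-F))$, because $b_k$ is constant in the direction $h_0$. So it tends weakly to $0$ in $L^2(\Omega;H)$. The sum of the next two terms tends weakly to $\partial_hF$. The last term has norm at most $C\|h_1\||b_k-1|$. With $a=N(F,\Omega)(h)$, it follows that
$$\liminf_k\int_\Omega b_k\langle\partial_hF_k,\partial_hF\rangle\ge a^2-2C\lambda\|h_1\|a.$$

On the other hand, $|\Omega_k|\to1-\lambda$, and the integral is at most
$$\Big(\int_\Omega b_k|\partial_hF_k|^2\Big)^{1/2}\Big(\int_\Omega b_k|\partial_hF|^2\Big)^{1/2}=a\,N(F_k,\Omega_k)(h)+o(1).$$
This proves (2.4) if $a>0$. The case $a=0$ is trivial. □

## 3. Main Result

Let $X$ be infinite-dimensional. We treat two classes $\mathcal A$ of maps $X\to Y$ together.

* **(L)** $Y$ is any Banach space, and $\mathcal A$ consists of all Lipschitz maps.
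* **(G)** $Y=X^*$, and $\mathcal A$ consists of the Lipschitz gradients of convex functions on $X$.

We examine the consequences of the hypothesis
$$\gamma(A-B)<C\quad\text{for all 2-Lipschitz }A,B\in\mathcal A.\tag{3.1}$$

Let $W\subset X^*$ be a nonzero finite-dimensional subspace. Put $Z=W^*$, identify $Z^*$ with $W$, and let $Q:X\to Z$ be the evaluation map. Fix a finite-dimensional subspace $V\subset X$ with
$$\|\phi|_V\|\ge\tfrac12\|\phi\|\qquad(\phi\in W).\tag{3.2}$$
In particular, $Q(V)=Z$.

In case (L), let $\mathcal T$ be the set of operators $Z\to Y$ of norm less than $1$. In case (G), let $\mathcal T$ be the set of symmetric positive definite operators $Z\to W$ of norm less than $1$. This set is convex, and it is open among all operators or among the symmetric ones, respectively.

A *move* from $T$ to $T'$, with *normal* $\phi\in W\setminus\{0\}$ and *gap* $\lambda\in(0,1)$, is a relation
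$$T=(1-\lambda)T'+\lambda T'',\qquad T',T''\in\mathcal T,\qquad T'-T=y\otimes\phi.\tag{3.3}$$
In case (G), $y$ is a multiple of $\phi$.

**Theorem 3.1.** *Assume (3.1). Let $T_0\in\mathcal T$ and a finite list of moves be given. Then there are sets $\mathcal S(T)$, $T\in\mathcal T$, of Hilbertian seminorms on $V$, with $\mathcal S(T_0)\ne\emptyset$, such that:*

(a) *every $N\in\mathcal S(T)$ satisfies $\|(T-T_0)Qh\|\le N(h)\le C\|h\|$ for $h\in V$;*

(b) *for each listed move (3.3) and each $N\in\mathcal S(T)$, some $N'\in\mathcal S(T')$ satisfies*
$$N'(h)\ge N(h)-4C\lambda\frac{|\phi(h)|}{\|\phi\|}\qquad(h\in V).\tag{3.4}$$

*Proof.* We build a single map in $\mathcal A$ which carries out all sequences of moves, on parallel hyperplanes.

*Step 1: heights.* The *nodes* are the finite sequences $\alpha$ of positive integers, and $\alpha k$ is the $k$th child of $\alpha$. Starting with $I_\emptyset=\mathbb R$, choose recursively open intervals $I_\alpha$, points $t_\alpha\in I_\alpha$ and, for $\alpha\neq\emptyset$, functions $\chi_\alpha\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ on $I_\alpha$. We require that the supports of the $\chi_{\alpha k}$ be pairwise disjoint subsets of $I_\alpha\setminus\{t_\alpha\}$, and that $t_{\alpha k}\to t_\alpha$ as $k\to\infty$.

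*Step 2: laminates.* In case (L), put $r=1$ and $\omega(t)=0$; the functions $f_\alpha$ below are $Y$-valued. In case (G), put $r=2$ and $\omega(t)=t^2/2$; the functions $f_\alpha$ are real. Give $Z\oplus\mathbb R$ the maximum norm, and let $B^\circ$ be the open unit ball of $V$.

We assign to each node a smooth function $f_\alpha$ on $Z$, a nonempty open set $\Omega_\alpha\subset Q(B^\circ)$ and an operator $T_\alpha$ such that
$$D^rf_\alpha\in\mathcal T\ \text{ on }Z,\qquad D^rf_\alpha=T_\alpha\ \text{ on }\Omega_\alpha.\tag{3.5}$$
At the root, take $D^rf_\emptyset\equiv T_0$ and $\Omega_\emptyset=Q(B^\circ)$.

Suppose that $\alpha$ has been treated. If no listed move starts at $T_\alpha$, discard the descendants of $\alpha$. Otherwise assign the moves starting at $T_\alpha$ to the children of $\alpha$, using each move infinitely often. Let $O_k$ be an increasing exhaustion of $\Omega_\alpha$ by nonempty, relatively compact open subsets.

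Consider $\beta=\alpha k$ and its move (3.3). Choose $\zeta\in C_c^\infty(\Omega_\alpha;[0,1])$ equal to $1$ on $O_k$. Since $\mathcal T$ is open and convex, there is a smooth 1-periodic function $\theta$ of mean zero, equal to $1$ on $[\lambda,1]$, with $T_\alpha+\theta(s)\,y\otimes\phi\in\mathcal T$ for all $s$. Let $\Theta$ be periodic with $\Theta^{(r)}=\theta$. Let $a=y$ in case (L), and let $a$ be the scalar with $y=a\phi$ in case (G). Put
$$u_\beta(z)=\nu^{-r}\zeta(z)\Theta(\nu\phi(z))\,a,\qquad f_\beta=f_\alpha+u_\beta,\qquad T_\beta=T',$$
$$\Omega_\beta=\{z\in O_k:\nu\phi(z)\in(\lambda,1)+\mathbb Z\}.$$

As $\nu\to\infty$,
$$\|u_\beta\|_{C^{r-1}}=O(1/\nu),\qquad D^ru_\beta=\zeta\,\theta(\nu\phi)\,y\otimes\phi+O(1/\nu).$$
The operators $T_\alpha+s\,\theta(s')\,y\otimes\phi$ with $s\in[0,1]$ and $s'\in\mathbb R$ form a compact subset of $\mathcal T$. So we may take $\nu\ge k$ large enough that $\Omega_\beta\neq\emptyset$, that (3.5) holds for $\beta$, and that the function
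$$(z,t)\mapsto f_\alpha(z)+\chi_\beta(t)u_\beta(z)+\omega(t)\tag{3.6}$$
has $r$th derivative of norm at most $2$, positive semidefinite in case (G). We also arrange that $\sum_\beta\|\chi_\beta u_\beta\|_{C^{r-1}}<\infty$.

*Step 3: a single map.* Define
$$f(z,t)=f_\emptyset(z)+\omega(t)+\sum_{\beta\ne\emptyset}\chi_\beta(t)u_\beta(z).$$
A partial sum over a finite subtree containing the root agrees locally with $f_\emptyset+\omega$ or with one of the functions (3.6). These partial sums converge in $C^{r-1}$. Hence $D^{r-1}f$ is 2-Lipschitz, and $f$ is convex in case (G).

Choose $\tau\in X^*$ of norm one vanishing on $V$. By (3.2), $\tau\notin W$, so there is $e\in X$ with $\tau(e)=1$ and $Qe=0$. Let $A$ be the map $x\mapsto f(Qx,\tau(x))$ in case (L), and the gradient of this function in case (G). Then $A\in\mathcal A$ is 2-Lipschitz.

We have $\chi_\beta(t_\alpha)=1$ if $\beta$ is an initial segment of $\alpha$, and $\chi_\beta(t_\alpha)=0$ otherwise. In both cases $\chi_\beta'(t_\alpha)=0$. Therefore
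$$A(v+t_\alpha e)=D^{r-1}f_\alpha(Qv)+c_\alpha\qquad(v\in V),\tag{3.7}$$
where $c_\alpha$ does not depend on $v$.

*Step 4: seminorms.* The map $T_0Q$ also belongs to $\mathcal A$. By (3.1), some $F$ satisfies (1.3) with $A-T_0Q$ in place of $A$. Put
$$F_\alpha(v)=F(v+t_\alpha e),\qquad N_\alpha=N\big(F_\alpha,\,B^\circ\cap Q^{-1}\Omega_\alpha\big).$$
The Hilbertian seminorms on $V$ bounded by $C\|\cdot\|$ form a compact set. Let $\mathcal S(T)$ be the closure of $\{N_\alpha:T_\alpha=T\}$ in this set.

Assertion (a) follows from (1.3), (3.5) and (3.7). For (b), note that $F_{\alpha k}\to F_\alpha$ uniformly. Apply Lemma 2.6 and (3.2) along the children which carry the given move, and let $N'$ be a cluster point of their seminorms. This proves (3.4) for $N=N_\alpha$. Compactness extends it to all $N\in\mathcal S(T)$. □

**Theorem 3.2.** *In either case (L) or case (G), if (3.1) holds and $d(Y)>120C+6$, then $X$ is isomorphic to a Hilbert space.*

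*Proof.* Put $K=40C+1$, take $y_1,\dots,y_n$ from Lemma 2.4, and let $\sigma=1/(5n)$. Let $W_0=\{0\}$ in case (L), and $W_0=\operatorname{span}\{y_1,\dots,y_n\}$ in case (G). Let $W\supset W_0$ be any finite-dimensional subspace of $X^*$ with $\dim W/W_0\ge n$. Fix a finite $\frac12$-net $\Lambda$ in the unit sphere of $W$, and $T_0\in\mathcal T$ with $\|T_0\|<1/10$.

For $(\ell_1,\dots,\ell_n)\in\Lambda^n$, define
$$\phi_i=\ell_i,\quad y_i'=y_i\quad\text{in case (L)},\qquad\phi_i=y_i'=y_i+\ell_i/n\quad\text{in case (G)},$$
and put $R_i=\sigma\,y_i'\otimes\phi_i$. Then $\|\phi_i\|\ge\frac12$ and $\|R_i\|\le9/(20n)$.

Consider the cycle which starts at $T_0$, adds $R_1,\dots,R_n$ one at a time, and then removes them one at a time.

* An addition is a move with normal $\phi_i$. Take $T''=T-sR_i$ with $s>0$ small.
* A removal is a move with normal $\phi_i$ and gap $1/n$. Take $T''=T+(n-1)R_i$. Its norm is less than $\frac1{10}+\frac9{10}$, and it is positive definite in case (G).

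For a removal, the loss in (3.4) is at most $40C\sigma|\phi_i(h)|$. Apply Theorem 3.1 to the moves of all these finitely many cycles.

Let $N\in\mathcal S(T_0)$, and let $\ell_1,\dots,\ell_n\in\Lambda$ be independent modulo $W_0$. Then the $\phi_i$ are independent on $V$. Following the cycle, we obtain a seminorm $N_1$ after the additions, and $N'\in\mathcal S(T_0)$ after the removals. By (3.4),
$$N'(h)\ge N(h)\quad\text{whenever }\phi_1(h)=\dots=\phi_n(h)=0.\tag{3.8}$$

By assertion (a), the Hilbertian seminorm
$$\rho(t)=\sigma^{-1}\inf\{N_1(h):h\in V,\ \phi_j(h)=t_j\text{ for all }j\}$$
dominates $\|\sum t_jy_j'\|$. Lemma 2.4 gives an index $i$ with $\rho(e_i)\ge K$. If $\phi_j(h)=0$ for all $j\ne i$, only the $i$th removal causes a loss at $h$. Hence
$$N'(h)\ge(K-40C)\sigma|\phi_i(h)|=\sigma|\phi_i(h)|\quad\text{whenever }\phi_j(h)=0\text{ for all }j\ne i.\tag{3.9}$$

Put $U=W/W_0$, and let $\mathcal E(N)$ be the image in $U$ of
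$$\{\psi\in W:|\psi(h)|\le N(h)\text{ for all }h\in V\}.$$
This is an ellipsoid, and it lies in $2CB_U$ by (3.2). By (3.8) and the Hahn–Banach theorem, a functional dominated by $N$ differs from one dominated by $N'$ by a linear combination of the $\phi_j$. In the same way, (3.9) shows that $\sigma\phi_i$ differs from a functional dominated by $N'$ by a combination of the $\phi_j$ with $j\neq i$.

In $U$ we have $\phi_j=\ell_j$ in case (L), and $\phi_j=\ell_j/n$ in case (G). So the ellipsoids $\mathcal E(N)$, $N\in\mathcal S(T_0)$, satisfy (2.2) for the image of $\Lambda$, with $c=\sigma/n$. Lemma 2.5 gives a subspace $W_1\subset W$ with
$$\dim W_1<2n,\qquad d(W/W_1)\le40Cn^2.$$

By Auerbach's lemma, $d(W_1)\le2n$ and there is a projection onto $W_1$ of norm at most $2n$. Thus $d(W)$ is bounded in terms of $C$ and $n$ alone. These numbers do not depend on $W$, so Lemma 2.2 gives $d(X)=d(X^*)<\infty$. □

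We can now answer the question raised in the introduction.

**Theorem 3.3.** *For a real Banach space $E$, the following are equivalent.*

1. *$E$ is isomorphic to a Hilbert space.*
2. *Every inverse strongly monotone operator $A:E\to E^*$ factors through Hilbert space.*
3. *For every convex Fréchet differentiable $f:E\to\mathbb R$ with 1-Lipschitz gradient and $\nabla f(0)=0$, the operator $\nabla f$ factors through Hilbert space.*

*Proof.* Inverse strongly monotone operators are Lipschitz. So (1) implies (2), with $F$ a multiple of an isomorphism onto a Hilbert space. Lemma 2.1 shows that (2) implies (3).

Assume (3). The gradients in (3) form a convex set. This set is closed in the Lipschitz norm, since the potentials $f(x)=\int_0^1\langle x,\nabla f(tx)\rangle\,dt$ converge together with their gradients. By Lemma 2.3 and (2.1), hypothesis (3.1) holds in case (G), with $X=E$ and some finite $C$. If (1) were false, then $E$ would be infinite-dimensional and $d(E^*)=\infty$. This contradicts Theorem 3.2. □

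**Corollary 3.4.** *Let $E$ be 2-uniformly convex and uniformly smooth, with weakly sequentially continuous duality mapping, and not isomorphic to a Hilbert space. Then some operator $A$ covered by the convergence theorem [2, Theorem 4.4] for (1.2) does not factor through Hilbert space.*

*Proof.* Theorem 3.3 gives a 1-inverse strongly monotone $A$ with $A0=0$ which does not factor. Pair it with any maximal monotone operator having $0$ as a zero. □

An example of such a space is the $\ell_2$-sum of the spaces $\ell_q^n$, $n\ge1$, for fixed $1<q<2$.

## 4. Application

Case (L) solves the factorization problem for all pairs of Banach spaces, with the correct constant up to a universal factor.

**Theorem 4.1.** *Let $X$ be a Banach space which is not isomorphic to a Hilbert space. For every nonzero Banach space $Y$,*
$$\frac{d(Y)}{500}\le\sup\{\gamma(A):A:X\to Y\text{ is 1-Lipschitz}\}\le d(Y).\tag{4.1}$$
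*Consequently, all Lipschitz maps from one Banach space to another factor through Hilbert space if and only if at least one of the two spaces is isomorphic to a Hilbert space.*

*Proof.* The upper bound is immediate. Let $\Gamma\ge1$ be the supremum in (4.1). If $\Gamma<\infty$, then (3.1) holds in case (L) with $C=4.1\,\Gamma$. Theorem 3.2 gives $d(Y)\le492\,\Gamma+6\le500\,\Gamma$.

If neither space is isomorphic to a Hilbert space, then $\Gamma=\infty$, and Lemma 2.3 gives a single map with $\gamma(A)=\infty$. The converse is clear. □

**Corollary 4.2.** *For $1<q<2<p<\infty$, some Lipschitz map $\ell_p\to\ell_q$ does not factor through Hilbert space. If $1/p+1/q=1$, it can be taken to be the gradient of a convex function.*

Lemma 2.6 also applies to the embedding problem.

**Theorem 4.3.** *There is a separable metric space which has a bi-Lipschitz embedding into $\ell_p$ for every $p\in[1,\infty]\setminus\{2\}$, but has no bi-Lipschitz embedding into a Hilbert space.*

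*Proof.* Fix an integer $m\ge2$, and put
$$n=2^m,\qquad\lambda=\frac1{4m},\qquad\varepsilon=\frac{\log m}{\sqrt m}<1.$$
Give $\mathbb R^n$ the Euclidean norm $|\cdot|$. Let $w_1,\dots,w_n$ be an orthonormal basis all of whose coordinates are $\pm n^{-1/2}$. For $s\in\{-1,1\}^n$, define an orthogonal map $U_s$ and orthonormal functionals $\phi_i^s$ by
$$U_sh=\sum_js_jh_jw_j=\sum_i\phi_i^s(h)e_i.$$
Let $\vartheta$ be a continuous 1-periodic function with slope $1-1/\lambda$ on $(0,\lambda)$ and slope $1$ on $(\lambda,1)$.

*Step 1: construction.* Let $\mathcal N$ be the tree of sequences of positive integers of length at most $2mn$. Divide the generations after the root into $m$ rounds. Each round consists of $n$ *bending* generations followed by $n$ *flattening* generations.

A node $\alpha$ carries a nonempty open set $\Omega_\alpha\subset(0,1)^n$, a number $\eta_\alpha>0$, and Lipschitz maps $f_\alpha:\mathbb R^n\to\mathbb R^{m\times n}$ and $g_\alpha:\mathbb R^n\to\mathbb R^n$. At the root, take $(0,1)^n$, the number $1$ and the zero maps. For a child $\beta=\alpha k$, choose $O_k$ and $\zeta$ as in the proof of Theorem 3.1, and a large $\nu\ge k$.

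In the $j$th bending generation of round $l$, put
$$u_\beta(z)=\varepsilon\nu^{-1}\zeta(z)\operatorname{dist}(\nu z_j,\mathbb Z),\qquad f_\beta=f_\alpha+u_\beta e_{lj},\qquad g_\beta=g_\alpha+u_\beta w_j,$$
$$\Omega_\beta=\{z\in O_k:2\nu z_j\notin\mathbb Z\}.$$
A round begins with $Dg=0$ on the current open set. After its $n$ bendings, $Dg=\varepsilon U_{s(z)}$ on the current open set, where $s(z)$ is locally constant.

In the $i$th flattening generation, put
$$u_\beta(z)=\varepsilon\nu^{-1}\zeta(z)\,\vartheta\big(\nu\phi_i^{s(z)}(z)\big),\qquad f_\beta=f_\alpha,\qquad g_\beta=g_\alpha-u_\beta e_i,$$
$$\Omega_\beta=\{z\in O_k:\nu\phi_i^{s(z)}(z)\in(\lambda,1)+\mathbb Z\},$$
with $u_\beta=0$ outside $\Omega_\alpha$. This deletes the $i$th row of $Dg$ on $\Omega_\beta$, so the round ends with $Dg=0$ again. At every node, $Dg_\alpha$ has Euclidean operator norm at most $1$ on $\Omega_\alpha$.

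We choose $\nu$ and $\eta_\beta$ so that $\Omega_\beta\ne\emptyset$, the term of $\nabla u_\beta$ containing $\nabla\zeta$ has norm at most $1/(mn)$, and
$$\eta_\beta\le\frac{\eta_\alpha}{2k},\qquad\|u_\beta\|_\infty\le\frac{\eta_\alpha}2,\qquad
\begin{cases}\nu\eta_\beta\le1/k&\text{when bending},\\ \|u_\beta\|_\infty\le\eta_\beta&\text{when flattening}.\end{cases}\tag{4.2}$$
To achieve this, choose $\nu$ first when bending, and $\eta_\beta$ first when flattening.

*Step 2: embeddings for $p\neq2$.* If $p>2$, let $G_\alpha=f_\alpha$, with values in $\ell_p^{mn}$. The derivative of its $(l,j)$ coordinate in the direction $h$ has absolute value at most $\varepsilon|h_j|+|h|/(mn)$. Hence
$$\operatorname{Lip}G_\alpha\le\varepsilon m^{1/p}+1.$$

If $p<2$, put $\mu=n^{1/2-1/p}$ and let $G_\alpha=\mu g_\alpha$, with values in $\ell_p^n$. We have
$$\mu\|v\|_p\le|v|,\qquad\mu\|w_j\|_p=1,\qquad\mu\|e_i\|_p=\mu\le1.$$
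A child of $\alpha$ changes $Dg_\alpha$ only on $\Omega_\alpha$, where $DG_\alpha$ has norm at most $1$. By induction,
$$\operatorname{Lip}G_\alpha\le2+\max\{1,\mu/\lambda\}.$$
In both cases $\operatorname{Lip}G_\alpha\le L_p$, where $L_p$ does not depend on $m$ or $\alpha$. We may take $L_\infty=2$.

Let $t_\alpha=\sum\eta_\beta e_\beta\in\ell_p(\mathcal N)$, the sum being over the initial segments $\beta$ of $\alpha$. On $M_m=[0,1]^n\times\mathcal N$ define the bounded metric
$$d_p\big((z,\alpha),(z',\alpha')\big)=|z-z'|+\|t_\alpha-t_{\alpha'}\|_p+\|G_\alpha(z)-G_{\alpha'}(z')\|_p.$$
By Dvoretzky's theorem, $\ell_2^n$ embeds into $\ell_p$ with distortion at most $2$ (see [18]). So $(M_m,d_p)$ embeds into $\ell_p$ with distortion bounded by a universal constant.

We now compare these metrics. For $\alpha\ne\alpha'$, let $\beta,\beta'$ be the first nodes after the last common ancestor on the paths to $\alpha,\alpha'$. If one of them does not exist, read its $\eta$ and its $u$ as zero. Put $\eta=\max\{\eta_\beta,\eta_{\beta'}\}$. Put $\Delta=|u_\beta(z)-u_{\beta'}(z)|$ if their generation is a bending one, and $\Delta=0$ otherwise. For $\alpha=\alpha'$, put $\eta=\Delta=0$.

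By (4.2), all later increments along the two paths have total norm at most $2\eta$. In a flattening generation, the increments at $\beta$ and $\beta'$ also have total norm at most $2\eta$. Therefore
$$\eta\le\|t_\alpha-t_{\alpha'}\|_p\le4\eta,\qquad\big|\,\|G_\alpha(z)-G_{\alpha'}(z)\|_p-\Delta\,\big|\le4\eta.$$
Thus $d_p$ is comparable to $|z-z'|+\eta+\Delta$, with constants depending only on $L_p$. This last expression does not involve $p$. Hence, for each $p\ne2$, the spaces $(M_m,d_\infty)$ embed into $\ell_p$ with distortion bounded independently of $m$.

*Step 3: Hilbert space.* Suppose that $F:M_m\to H$ satisfies
$$d_\infty(a,b)\le|Fa-Fb|\le D\,d_\infty(a,b)\qquad(a,b\in M_m).$$
The maps $F_\alpha=F(\cdot,\alpha)$ are $C$-Lipschitz with $C=3D$, and $F_{\alpha k}\to F_\alpha$ uniformly. Put
$$\mathsf E_\alpha=\frac1{|\Omega_\alpha|}\int_{\Omega_\alpha}\sum_j|\partial_{e_j}F_\alpha|^2\in[0,nC^2].$$
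The integrand is unchanged if $(e_j)$ is replaced by another orthonormal basis.

Suppose that the children of $\alpha$ belong to the $i$th flattening generation. Apply Lemma 2.6 on each of the finitely many open sets where $s(z)$ is constant, using the orthonormal basis dual to $\phi_1^s,\dots,\phi_n^s$. Only the $i$th direction suffers a loss, and the loss in its square is at most $4C^2\lambda$. Each of these sets retains the same limiting proportion $1-\lambda$ of its measure. Hence
$$\liminf_k\mathsf E_{\alpha k}\ge\mathsf E_\alpha-4C^2\lambda.\tag{4.3}$$

Suppose next that the children belong to the $j$th bending generation, and put $P_k=F_{\alpha k}-F_\alpha$. Then
$$u_{\alpha k}\le|P_k|\le D(u_{\alpha k}+\eta_{\alpha k}).$$
Consider a segment in $O_k$, parallel to $e_j$, which joins a zero of $\operatorname{dist}(\nu z_j,\mathbb Z)$ to an adjacent maximum. It has length $1/(2\nu)$, and $|P_k|$ changes along it by at least $\varepsilon/(2\nu)-D\eta_{\alpha k}$. By (4.2), for large $k$ the mean of $|\partial_{e_j}P_k|^2$ on the segment is at least $(\varepsilon-2D/k)^2$.

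Such segments cover $\Omega_\alpha$ except for a set whose measure tends to $0$. Moreover, $|\Omega_\alpha\setminus\Omega_{\alpha k}|\to0$ and $DP_k\to0$ weakly in $L^2$. Expanding the square of $DF_\alpha+DP_k$, we obtain
$$\liminf_k\mathsf E_{\alpha k}\ge\mathsf E_\alpha+\varepsilon^2.\tag{4.4}$$

There are $mn$ generations of each kind. Choosing children with large indices and using (4.3) and (4.4), we get
$$nC^2\ge mn(\varepsilon^2-4C^2\lambda)=n\big((\log m)^2-C^2\big).$$
Hence $D\ge(\log m)/5$.

*Step 4: a single space.* Rescale each $(M_m,d_\infty)$ to have diameter $1$. Let $M$ be their disjoint union, with distance $1$ between points of different pieces. By Step 3, $M$ has no bi-Lipschitz embedding into a Hilbert space.

For $p\neq2$, Step 2 gives embeddings $\iota_m:M_m\to\ell_p$ with uniform bi-Lipschitz constants. After translation, their images contain $0$ and so are uniformly bounded. The map sending $a\in M_m$ to $(e_m,\iota_m(a))$ is then a bi-Lipschitz embedding of $M$ into $\ell_p\oplus_p\ell_p\cong\ell_p$. □
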